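\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\conv}[1]{\xrightarrow[n\to\infty]{#1}}

\title{An elementary proof of the limit law\\ of the general right endpoint estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fraga Alves, Neves and Ros\'ario (Extremes 20:199--237, 2017) on the asymptotic distribution of the general endpoint estimator in the Weibull domain of attraction. When the sample is built from independent exponential variables, the Weibull part of the limit comes from the first variable and the normal part from a weighted sum of the others. The two parts are therefore independent by construction, no Brownian approximation is required, and one argument covers every negative extreme value index. The hypotheses are those of the original theorem. The proof also corrects one term of the asymptotic variance, which matters when the index is below $-1/2$.
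\end{abstract}

{\scriptsize\noindent\textbf{KEY WORDS AND PHRASES:}} Extreme value theory, Endpoint estimation, Order statistics, Exponential representation, Regular variation

\section{Introduction}

By the extreme value theorem, a non-degenerate limit of linearly normalized maxima of independent and identically distributed (i.i.d.) random variables has, up to location and scale, the distribution function (d.f.)
\[
G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0.
\]
The parent d.f.\ $F$ is then in the domain of attraction of $G_\gamma$ [notation: $F\in\mathcal D(G_\gamma)$], and $\gamma$ is its extreme value index. In terms of $U(t):=F^{\leftarrow}(1-1/t)$, $t>1$, this amounts to
\begin{equation}\label{ERV}
\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=\frac{x^\gamma-1}{\gamma},\qquad x>0,
\end{equation}
for some positive function $a$ \citep[see][]{dHF}. In the Weibull domain, $\gamma<0$, the right endpoint $x^F:=\sup\{x:F(x)<1\}=U(\infty)$ is finite.

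\citet{FAN} proposed an estimator $\hat x^F$ of a finite endpoint for the case $\gamma=0$. \citet{FANR} showed that it also serves for $\gamma<0$. Their main result, Theorem 2, gives its limit law: Weibull for $\gamma>-1/2$, normal for $\gamma<-1/2$, and an independent sum of the two for $\gamma=-1/2$. (Numbers and formulas quoted from that paper refer to its arXiv version.)

Their proof, the only earlier one we know of, splits $\hat x^F$ into three random terms. The sample maximum is treated in their Proposition 8, separately on two ranges of $\gamma$. The other two terms receive a bivariate normal limit in their Lemma 9. That lemma rests on the weighted approximation of the tail quantile process by Brownian motions (\citealp{Drees}; \citealp[Theorem 2.4.2]{dHF}) and on a second order relation for the scale function. Asymptotic independence is then drawn from Lemma 21.19 of \citet{vdV}.

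The proof given here uses none of these results. We write the order statistics through partial sums of i.i.d.\ exponential variables $E_0,E_1,\ldots$. The normalized maximum converges almost surely to a function of $E_0$, and one Taylor expansion turns the rest of the estimator into a weighted sum of $E_1,E_2,\ldots$. Lyapunov's central limit theorem finishes the argument.

The devices themselves are classical. The exponential representation can be found in \citet{Reiss} and is familiar from the study of Hill-type estimators \citep[e.g.][]{ZDS}. \citet{Barbe} obtains the limit laws of maxima as almost sure limits of functions of one exponential variable. General results on the asymptotic independence of order statistics are given by \citet{FR}. Dividing out a power to lower the order of a regular variation condition is also standard \citep[cf.][]{dHS,OS}, and the doubling argument in Lemma \ref{Lem} is the usual route to Potter's bounds \citep{BGT}.

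Section \ref{SecSetting} recalls the estimator, Section \ref{SecMain} states the conditions and the theorem, and Section \ref{SecConcl} collects some remarks. The proof is in Appendix A. Appendix B compares our variance with the one stated by \citet{FANR}.

\section{Semi-parametric setting for endpoint estimation}\label{SecSetting}

Write $X_{1,n}\le\cdots\le X_{n,n}$ for the order statistics of an i.i.d.\ sample from $F$. Throughout, $k=k_n$ is an intermediate sequence of integers, meaning that $k\to\infty$ and $k/n\to0$. The general endpoint estimator is
\[
\hat x^F:=X_{n,n}+X_{n-k,n}-\frac1{\log2}\sum_{i=0}^{k-1}\log\Bigl(1+\frac1{k+i}\Bigr)X_{n-k-i,n}.
\]
Let $\mu(ds):=ds/(s\log 2)$, a probability measure on $[1,2]$. The weight of $X_{n-k-i,n}$ is the $\mu$-measure of the set where the integer part $[ks]$ equals $k+i$. Hence, as in \citet{FANR} up to a change of variable,
\begin{equation}\label{Est}
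\hat x^F=X_{n,n}+\int_1^2\bigl(X_{n-k,n}-X_{n-[ks],n}\bigr)\,\mu(ds).
\end{equation}

\section{Endpoint estimation: the limit law}\label{SecMain}

Fix $\gamma<0$ and $\rho\le0$, let $I$ denote an indicator, and put
\[
\Psi(x):=\begin{cases}\dfrac{x^{\gamma+\rho}-1}{\gamma+\rho},&\rho<0,\\[2ex]
\dfrac{x^\gamma\log x}{\gamma},&\rho=0,\end{cases}
\qquad\qquad \Psi(\infty):=-\frac{I_{\{\rho<0\}}}{\gamma+\rho}.
\]
We work under conditions (8) and (10) of \citet{FANR}, which refine \eqref{ERV}. They state that, as $t\to\infty$,
\begin{align}
\frac{U(tx)-U(t)}{a_0(t)}&=\frac{x^\gamma-1}{\gamma}+A_0(t)\bigl(\Psi(x)+o(1)\bigr)\quad\text{for each }x>0,\label{SO}\\
\frac{x^F-U(t)}{a_0(t)}&=-\frac1\gamma+A_0(t)\bigl(\Psi(\infty)+o(1)\bigr).\label{SOinf}
\end{align}
As in that paper, $a_0$ is positive, $A_0$ has constant sign and tends to zero, and $|A_0|$ is regularly varying with index $\rho$ [notation: $|A_0|\in RV_\rho$].

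The centring and bias constants are the elementary integrals
\begin{align*}
h(\gamma)&:=\int_1^2\frac{1-s^{-\gamma}}{\gamma}\,\mu(ds)=\frac1\gamma\Bigl(\frac{2^{-\gamma}-1}{\gamma\log2}+1\Bigr),\\
b_{\gamma,\rho}&:=\int_1^2\Psi(1/s)\,\mu(ds)=
\begin{cases}
\dfrac1{\gamma+\rho}\Bigl(\dfrac{1-2^{-(\gamma+\rho)}}{(\gamma+\rho)\log2}-1\Bigr),&\rho<0,\\[2ex]
\dfrac{2^{-\gamma}(1+\gamma\log2)-1}{\gamma^3\log2},&\rho=0.
\end{cases}
\end{align*}
For the variance, let $J(p):=\int_1^2s^{-p-1}\,ds$, so that $J(p)=(1-2^{-p})/p$ for $p\ne0$ and $J(0)=\log2$. Set
\begin{equation}\label{Var}
\sigma_\gamma^2:=1+\frac{2\{J(\gamma+1)-J(2\gamma+1)\}}{\gamma(\log2)^2}-\frac{2}{\log2}\,J(\gamma+1).
\end{equation}

\begin{thm}\label{Main}
Let $F\in\mathcal D(G_\gamma)$, $\gamma<0$, satisfy \eqref{SO} and \eqref{SOinf}, and let $k$ be intermediate with $\sqrt k\,A_0(n/k)\to\lambda^*\in\real$. Then
\begin{equation}\label{Limit}
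k^{\min(-\gamma,1/2)}\Bigl(\frac{\hat x^F-x^F}{a_0(n/k)}-h(\gamma)\Bigr)\conv{d}
W\,I_{\{\gamma\ge-1/2\}}+(N-\lambda^*b_{\gamma,\rho})\,I_{\{\gamma\le-1/2\}},
\end{equation}
where $W$ and $N$ are independent, $W$ has d.f.\ $\exp\{-(\gamma x)^{-1/\gamma}\}$, $x<0$, and $N$ is normal with mean zero and variance $\sigma^2_\gamma$. More precisely, the variables
\[
W_n:=k^{-\gamma}\,\frac{X_{n,n}-x^F}{a_0(n/k)},\qquad
T_n:=\sqrt k\,\Bigl(\frac{\hat x^F-X_{n,n}}{a_0(n/k)}-h(\gamma)\Bigr)
\]
satisfy, for every $\gamma<0$,
\begin{equation}\label{Joint}
(W_n,T_n)\conv{d}(W,\,N-\lambda^*b_{\gamma,\rho}).
\end{equation}
\end{thm}

\begin{rem}\label{RemVar}
Statement \eqref{Limit} is Theorem 2 of \citet{FANR}, with one correction. Their variance formula (12) has $J(\gamma)/\sqrt2$ in place of $J(\gamma+1)$ in the last term of \eqref{Var}. The two expressions agree at $\gamma=-1/2$, so the limit law is unchanged for $\gamma\ge-1/2$. For every $\gamma<-1/2$ the variance stated there is too small; see Appendix B.
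\end{rem}

\section{Concluding remarks}\label{SecConcl}

\begin{itemize}
\item The limit law of $\hat x^F$ follows from classical facts about sums of independent variables. From regular variation theory, the proof takes only the first order uniform convergence theorem.
\item The joint limit \eqref{Joint} has the same form for all $\gamma<0$. The value $-1/2$ enters only in the last line of the proof, where $k^\gamma$ is compared with $k^{-1/2}$.
\item The second order reduced bias estimator and the upper confidence bound of \citet{FANR} concern $-1/2<\gamma<0$. The correction of the variance affects neither of them, nor their application to the supercentenarian data.
\end{itemize}

\section{APPENDIX A: Proofs}

Besides the law of large numbers, Kolmogorov's maximal inequality and Lyapunov's central limit theorem, we use two textbook facts.

\medskip\noindent
\emph{Exponential representation} \citep[Section 1.6]{Reiss}. If $E_0,E_1,\ldots$ are i.i.d.\ standard exponential and $S_i:=E_0+\cdots+E_i$, then $(S_i/S_n)_{0\le i<n}$ is distributed as an ordered sample of size $n$ from the uniform law on $(0,1)$.

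\medskip\noindent
\emph{Uniform convergence theorem} \citep[Theorem 3.1.16]{BGT}. If $f$ is measurable, $g\in RV_\rho$, and $(f(tx)-f(t))/g(t)\to c\int_1^xy^{\rho-1}dy$ for a constant $c$ and each $x>0$, then the convergence is locally uniform in $x\in(0,\infty)$.

\medskip
One deterministic lemma allows us to evaluate $U$ at random points. Put
\[
D_t(x):=\gamma x^{-\gamma}\,\frac{U(tx)-x^F}{a_0(t)}.
\]

\begin{lem}\label{Lem}
Assume \eqref{SO} and \eqref{SOinf}. Then
\begin{enumerate}
\item[(a)] relation \eqref{SO} holds locally uniformly in $x\in(0,\infty)$;
\item[(b)] $\log D_t(x)=O\bigl(|A_0(t)|\,x^{1/4}\bigr)$ as $t\to\infty$, uniformly in $x\ge1$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:}
Subtracting \eqref{SOinf} from \eqref{SO} gives
\begin{equation}\label{D}
D_t(x)=1+A_0(t)\bigl(\kappa(x)+o(1)\bigr),
\end{equation}
where $\kappa(x)=\gamma x^\rho/(\gamma+\rho)$ if $\rho<0$ and $\kappa(x)=\log x$ if $\rho=0$. In particular $U(t)<x^F$ for large $t$, and the measurable function $f(t):=\log\{t^{-\gamma}(x^F-U(t))\}$ satisfies
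\[
f(tx)-f(t)=\log D_t(x)-\log D_t(1)=A_0(t)\bigl(\kappa(x)-\kappa(1)+o(1)\bigr).
\]
By the uniform convergence theorem with $g=|A_0|$, this expansion is locally uniform. Hence so is \eqref{D}, and therefore so is \eqref{SO}. This proves (a).

We can now choose $C$ such that, for all large $t$ and all $y\in[1,2]$,
\[
|\log D_t(1)|\le C|A_0(t)|,\qquad |f(ty)-f(t)|\le C|A_0(t)|,\qquad |A_0(2t)|\le2^{1/4}|A_0(t)|,
\]
the last inequality because $\rho\le0$. Passing from $t$ to $tx$ through the points $2^jt$, $0\le j\le\log_2x$, we obtain (b):
\[
|\log D_t(x)|\le C|A_0(t)|\Bigl(1+\sum_{0\le j\le\log_2x}2^{j/4}\Bigr)\le8C|A_0(t)|\,x^{1/4}.\tag*{$\square$}
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{Main}:}
Let $t:=n/k$, with $n$ so large that $2k<n$. The assertions concern distributions only, so by the exponential representation we may take
\[
X_{n-i,n}=U(S_n/S_i),\qquad 0\le i<n.
\]

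\medskip\noindent\emph{The maximum.}
We have $X_{n,n}=U(tx_n)$, where $x_n/k=S_n/(nE_0)\to1/E_0$ almost surely. Since $k^{1/4}A_0(t)\to0$, Lemma \ref{Lem}(b) gives $D_t(x_n)\to1$ almost surely. Thus
\begin{equation}\label{Max}
W_n=\frac{(x_n/k)^\gamma}{\gamma}\,D_t(x_n)\conv{a.s.}\frac{E_0^{-\gamma}}{\gamma}=:W.
\end{equation}
For $x<0$ we have $P(W\le x)=P\bigl(E_0\ge(\gamma x)^{-1/\gamma}\bigr)=\exp\{-(\gamma x)^{-1/\gamma}\}$, as required.

\medskip\noindent\emph{The spacings.}
In this step all $O_p$ and $o_p$ terms are uniform in $s\in[1,2]$. Let
\[
Z_k(s):=\frac1{\sqrt k}\sum_{j=1}^{[ks]}(E_j-1).
\]
Kolmogorov's inequality gives $P(\sup_{s\le2}|Z_k(s)|\ge M)\le2/M^2$, so $Z_k(s)=O_p(1)$. Moreover $S_{[ks]}=E_0+[ks]+\sqrt k\,Z_k(s)$ and $n/S_n=1+O_p(n^{-1/2})=1+o_p(k^{-1/2})$. Therefore $X_{n-[ks],n}=U(t/\xi_n(s))$, where
\[
\xi_n(s):=\frac n{S_n}\,\frac{S_{[ks]}}{k}=s+\frac{Z_k(s)+o_p(1)}{\sqrt k}.
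\]
With probability tending to one, all the $\xi_n(s)$ lie in $[1/2,3]$. By Lemma \ref{Lem}(a) we may then use \eqref{SO} at $x=1/\xi_n(s)$, and Taylor's formula around $s$ yields
\[
\frac{X_{n-[ks],n}-U(t)}{a_0(t)}=\frac{s^{-\gamma}-1}{\gamma}
+\frac{-s^{-\gamma-1}Z_k(s)+\lambda^*\Psi(1/s)+o_p(1)}{\sqrt k}.
\]
Subtract this from its value at $s=1$ and integrate with respect to $\mu$. By \eqref{Est} and $\Psi(1)=0$,
\begin{equation}\label{Spac}
T_n=N_k-\lambda^*b_{\gamma,\rho}+o_p(1),\qquad
N_k:=\int_1^2s^{-\gamma-1}Z_k(s)\,\mu(ds)-Z_k(1).
\end{equation}
Collecting the coefficient of each $E_j-1$, we find
\[
N_k=\frac1{\sqrt k}\sum_{j=1}^{2k}w(j/k)(E_j-1),\qquad
w(u):=\int_1^2I_{\{u\le s\}}\,s^{-\gamma-1}\mu(ds)-I_{\{u\le1\}}.
\]
The function $w$ is bounded, piecewise continuous, and positive on $(1,2)$. So the third absolute moments of the summands add up to $O(k^{-1/2})$, and $\operatorname{Var}(N_k)$ is a Riemann sum converging to $\int_0^2w^2>0$. By Lyapunov's theorem, $N_k$ converges in distribution to a centred normal variable $N$. Since $\int_0^2I_{\{u\le r\}}I_{\{u\le s\}}\,du=\min(r,s)$, its variance is
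\[
\int_0^2w^2=1+\frac2{(\log2)^2}\int_1^2s^{-\gamma-2}\int_1^sr^{-\gamma-1}\,dr\,ds-\frac2{\log2}\int_1^2s^{-\gamma-2}\,ds=\sigma_\gamma^2.
\]

\medskip\noindent\emph{Conclusion.}
The variable $W$ is a function of $E_0$, while $N_k$ is a function of $E_1,\ldots,E_{2k}$. They are thus independent for every $k$, and \eqref{Joint} follows from \eqref{Max} and \eqref{Spac}, with $W$ and $N$ independent. Finally, the left-hand side of \eqref{Limit} equals
\[
k^{\min(0,\,\gamma+1/2)}\,W_n+k^{\min(0,\,-\gamma-1/2)}\,T_n,
\]
and the two coefficients tend to $I_{\{\gamma\ge-1/2\}}$ and $I_{\{\gamma\le-1/2\}}$, respectively.\hfill$\square$

\section{APPENDIX B: The variance of $N$, $\gamma\le-1/2$}

This appendix justifies Remark \ref{RemVar} and plays no part in the proof above. Let $\tilde\sigma^2_\gamma$ be the value in formula (12) of \citet{FANR}. The substitution $s=\sqrt2\,e^v$ gives
\begin{align*}
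\frac{\log2}{2}\,(\sigma^2_\gamma-\tilde\sigma_\gamma^2)
&=\frac{J(\gamma)}{\sqrt2}-J(\gamma+1)=\int_1^2s^{-\gamma-2}\Bigl(\frac s{\sqrt2}-1\Bigr)ds\\
&=2^{(3-\gamma)/2}\int_0^{\log\sqrt2}\sinh\bigl(-(\gamma+\tfrac12)v\bigr)\sinh(v/2)\,dv.
\end{align*}
This is zero for $\gamma=-1/2$ and positive for $\gamma<-1/2$. For instance, $\sigma^2_{-1}\approx0.277$, whereas $\tilde\sigma_{-1}^2\approx0.237$ (reading their formula by continuity). The hypotheses can be met for every $\gamma<0$: take $U(t)=t^\gamma/\gamma+t^{\gamma-1}/(\gamma-1)$, $a_0(t)=t^\gamma$, $A_0(t)=1/t$ and $k=[\sqrt n]$. The correction is therefore necessary.

The discrepancy comes from the covariance in their Lemma 9, between the normalized versions of $X_{n-k,n}$ and $\int_1^2X_{n-[ks],n}\,ds/s$. It is given there as $J(\gamma)/\sqrt2$ and should be $J(\gamma+1)$. A direct check is provided by the uniform law, for which $\gamma=-1$, $a_0(t)=1/t$ and the second order term vanishes. In that case
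\[
\operatorname{Cov}(X_{n-i,n},X_{n-j,n})=\frac{(i+1)(n-j)}{(n+1)^2(n+2)},\qquad 0\le i\le j<n,
\]
and hence
\[
\frac{k}{a_0(n/k)^2}\operatorname{Cov}\Bigl(X_{n-k,n},\int_1^2X_{n-[ks],n}\,\frac{ds}s\Bigr)\longrightarrow\log2=J(0),
\]
whereas $J(-1)/\sqrt2=1/\sqrt2$.

\end{document}
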